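# On the Market Power of a Patient Generator in Electricity Market Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle-flow market dynamics steer price-taking generators to an efficient dispatch. This paper asks how much one forward-looking firm can earn from such a market by never letting it settle. We assume linear swing dynamics, unconstrained outputs, and a price-taking rival with quadratic cost at every bus. We show that the firm's long-run profit is capped by a convex relaxation of its static bilevel problem, in which complementary slackness is dropped. The cap lies between one half and all of the firm's Vickrey–Clarke–Groves (VCG) payoff. If the rivals use aligned quantity or price bidding, and the firm has a nonzero shift factor on every monitored line, the cap is the exact supremum over the time constants of the congestion prices. It is approached by periodic pulses that sustain congestion prices on physically uncongested lines. For a single generator and $m$ monitored lines, the worst-case ratio of dynamic to static profit is exactly $m+1$ on radial networks and exponential in $m$ on meshed networks. A multiplicative price update removes the gain along bounded trajectories that have time averages.

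## I. Introduction

An electricity market that clears as fast as the grid moves is a feedback system. Its study began with [2], and later designs derived the price dynamics from the Lagrangian of economic dispatch [3]–[6]. You, Jiang, Yeung, Gayme and Mallada [1] unified several of these designs through a notion of *alignment* between bidders and the planner, and used regularization to stabilize a misaligned bidding rule. Their results hold for all positive time constants and concern price takers. However, a market with published dynamics can also be controlled by a participant. This raises a question: *does a firm with market power want the market to converge, and what can it earn if it does not?*

Network market power is well understood when each interval is cleared exactly [7]. The firm then solves a mathematical program with equilibrium constraints (MPEC) [8]. Its bilinear revenue can be rewritten by duality [9], convex relaxations have been used to compute bids [10], and recent work studies storage owners who choose which constraints bind [11]. The VCG payment is a path integral of clearing prices [12], and the VCG payoff bounds the profit from a unilateral deviation under nodal pricing [13]. In all these models, a line carries a congestion price only when it is at its limit.

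A separate literature studies optimal play against learning algorithms. An optimizer can exceed its Stackelberg value against common no-regret learners [14], [15], although the best strategy is hard to compute in general [16]. Closest to our question, Fikioris, Sivan and Tardos [17] give a $3\times3$ game in which projected gradient ascent is exploited. They also show, under a distributional assumption, that a pacing controller in budgeted auctions cannot be exploited. Our upper bound, like theirs, uses a potential built from Lagrangian duality. Exploiting a congestion controller with short periodic pulses is an idea from Internet security [18]. To our knowledge, the value of manipulating a coupled grid, market and bidder system has not been determined.

*Contributions of this work.* We add one strategic firm to the model of [1], with quadratic rival costs.

First, we cap the firm's long-run profit by a convex program, for all three bidding mechanisms of [1] and all time constants. The cap is between one half and all of the VCG payoff.

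Second, we show that the cap is exact for aligned bidders. If the firm's shift factors are nonzero, it approaches the cap for suitable congestion time constants. If it can produce every pattern of monitored flows and no limit is redundant, any sufficiently fast tuning with fixed ratios will do.

Third, we compare dynamic and static market power for a single generator. With $m$ monitored lines, the worst-case ratio is $m+1$ on radial networks and $2^{\Theta(m)}$ on meshed networks. We trace the gain to the projection in the congestion price update.

Section II sets up the model, Section III determines the value of manipulation, and Section IV compares it with the static value. Section V concludes.

*Notation.* Vector inequalities are element-wise. The projection $[a]^+_\eta$ has entries $a_e$ if $a_e>0$ or $\eta_e>0$, and $0$ otherwise. For $\eta,\eta^\circ\ge0$,
$$(\eta-\eta^\circ)^T[a]^+_\eta\le(\eta-\eta^\circ)^Ta. \tag{1}$$
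Matrices of time constants are diagonal and positive definite. We write $a^\pm=\max\{\pm a,0\}$.

## II. Problem Formulation and Setup

### A. Grid-Market-Participant Loop with a Strategic Firm

Consider a connected network with $n$ buses, incidence matrix $C$ and demand $d$. The susceptance, inertia and damping matrices $B,M,D$ are diagonal and positive definite, and $L:=CBC^T$.

There are $m$ *monitored* lines, each with an upper limit, a lower limit, or both. We write the limits as $H^Tx\le F$. Each column $H_e$ is, up to sign, a row of the shift matrix $BC^TL^\dagger$, so $H^T\mathbf 1=0$. Define
$$\mathcal X:=\{x:\ \mathbf 1^Tx=0,\ H^Tx\le F\}.$$

Each bus $j$ has a price-taking generator with output $q_j\in\mathbb R$ and cost $J_j(q_j)=\frac{c_j}2q_j^2+\bar c_jq_j$, where $c_j>0$. Let $J(q):=\sum_jJ_j(q_j)$.

A *firm* additionally injects $Eu$ at cost $J_0(u)$, where $u\in\mathbb R^k$ and the columns of $E$ are the unit vectors of its buses. We call it a *single generator* if $k=1$. Net injections and line slacks are
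$$x:=q+Eu-d,\qquad s:=F-H^Tx .$$
The grid and the market evolve as in [1]:
$$\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=x-D\omega-CB\tilde\theta, \tag{2a}$$
$$\tau^\lambda\dot\lambda=-\mathbf 1^Tx,\qquad T^\eta\dot\eta=[H^Tx-F]^+_\eta, \tag{2b}$$
$$\pi=\lambda\mathbf 1-H\eta-\omega. \tag{2c}$$

Each price taker follows one of the three mechanisms of [1]. With $S_j:=(J_j')^{-1}$, these are:

- **(Q)** Quantity bidding: $\tau_j^q\dot q_j=\pi_j-J_j'(q_j)$.
- **(P)** Aligned price bidding: $\tau^q_j\dot q_j=\pi_j-\alpha_j$ and $\tau_j^\alpha\dot\alpha_j=q_j-S_j(\alpha_j)$.
- **(R)** Misaligned price bidding with regularization $0<\rho\le4c_j$: here $q_j=\hat q_j+(\pi_j-\alpha_j)/\rho$, $\tau_j^q\dot{\hat q}_j=\pi_j-\alpha_j$ and $\tau_j^\alpha\dot\alpha_j=q_j-S_j(\pi_j)$.

We call the bidders *aligned* if each is of type (Q) or (P). Initial states satisfy $\eta\ge0$ and $\tilde\theta\in\operatorname{range}C^T$.

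A *strategy* is a locally bounded measurable function $u(\cdot)$. Since the loop is deterministic, this covers feedback policies as well. The firm's dynamic value from a given initial state is
$$\Pi_{\rm dyn}(T^\eta):=\sup_{u(\cdot)}\ \limsup_{t\to\infty}\frac1t\int_0^t\big(\pi^TEu-J_0(u)\big).$$

### B. Static Benchmarks

For a fixed $u$, economic dispatch of the rivals costs
$$\Phi(u):=\min\{J(q):\ q+Eu-d\in\mathcal X\}.$$
The minimizer $q(u)$ is unique. The function $\Phi$ is convex and differentiable, and the nodal prices at the firm's buses are $P(u):=E^T\nabla J(q(u))=-\nabla\Phi(u)$. Define
$$\Pi_{\rm st}:=\sup_u\{P(u)^Tu-J_0(u)\},\qquad \Pi_{\rm vcg}:=\sup_u\{\Phi(0)-\Phi(u)-J_0(u)\}.$$
The first is the firm's best profit in a market that clears exactly. The second is its VCG payoff, the entire cost saving due to its presence. We assume the following throughout.

**Assumption 1.** Some $x$ satisfies $\mathbf 1^Tx=0$ and $H^Tx<F$. The cost $J_0:\mathbb R^k\to\mathbb R$ is convex with $J_0(0)=0$, and $\Pi_{\rm vcg}<\infty$.

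The last condition is automatic for a single generator, since $\Phi$ then grows quadratically.

## III. The Value of Dynamic Manipulation

### A. Relaxed Problem

Let $\mathcal R$ be the polyhedron of points $(q,u,\lambda,\eta)$ satisfying
$$\nabla J(q)=\lambda\mathbf 1-H\eta,\qquad \mathbf 1^Tx=0,\qquad s\ge0,\qquad\eta\ge0. \tag{3}$$
These are the KKT conditions of economic dispatch without $\eta^Ts=0$.

**Relaxed problem**
$$\Pi_{\rm rel}:=\sup_{\mathcal R}\Psi,\qquad \Psi:=\nabla J(q)^T(d-q)-F^T\eta-J_0(u). \tag{4}$$

The objective is concave. On $\mathcal R$ we have $\nabla J(q)^Tx=\eta^T(s-F)$, and therefore
$$\Psi=\nabla J(q)^TEu-J_0(u)-\eta^Ts. \tag{5}$$
Adding the constraint $\eta^Ts=0$ to (4) thus gives the usual MPEC [8], [9], whose value is $\Pi_{\rm st}$.

The next two theorems give the relaxation an economic meaning (proofs in Appendix A).

**Theorem 1.** *For any mix of bidders (Q), (P), (R), any time constants and any initial state, there is a constant $K_0$ such that every strategy satisfies*
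$$\int_0^t\big(\pi^TEu-J_0(u)\big)\le\Pi_{\rm rel}\,t+K_0\qquad\text{for all }t\ge0 .$$

**Theorem 2.** $\ \frac12\Pi_{\rm vcg}\le\Pi_{\rm rel}\le\Pi_{\rm vcg}$.

Both constants are sharp. One bus with $d=1$, $J_1=q^2/2$ and $J_0=c_0u^2/2$ gives $\Pi_{\rm rel}/\Pi_{\rm vcg}=(1+c_0)/(2+c_0)$.

Without monitored lines, $\Pi_{\rm rel}=\Pi_{\rm st}$. Hence the frequency term in the price and the lag of the bidders offer no long-run gain by themselves.

### B. Pulsed Strategies

The congestion price in (2b) behaves like a queue. It accumulates overload, but it forgets slack once it reaches zero. A brief overload can therefore produce a price spike on a line that is slack on average, and slow rivals respond to the average of the spikes.

Let $b_e:=E^TH_e$ be the firm's shift factors on limit $e$. A *pulse* is a smooth, compactly supported $w:\mathbb R\to\mathbb R^k$ with $\int w=0$. For $s>0$, define its *backlog* and *area* by
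$$Z_e(\sigma):=\sup_{\sigma'\le\sigma}\int_{\sigma'}^\sigma(b_e^Tw-s_e),\qquad I_e(w,s):=\int Z_e .$$
Each $Z_e$ is Lipschitz and has compact support.

**Definition 1.** A point of $\mathcal R$ with $s>0$ is *sustainable* for a matrix of time constants $T$ if $I(w,s)=T\eta$ for some pulse $w$.

The firm can earn the objective value of any sustainable point (proof in Appendix B).

**Proposition 1.** *Let the bidders be aligned, and let a point with value $\Psi^*$ be sustainable for $T$. For every $\delta>0$ there is $\epsilon_0>0$ with the following property. If $T^\eta=\epsilon T'$ with $0<\epsilon\le\epsilon_0$ and $\|T'-T\|\le\epsilon_0$, then there is a smooth periodic strategy such that, from every initial state:*

1. *the lower limit of the average profit is at least $\Psi^*-\delta$;*
2. *for all large $t$, $\|\omega(t)\|\le\delta$ and the physical flows $B\tilde\theta(t)$ are strictly within their limits.*

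*The amplitude of the strategy does not depend on $\delta$ or $\epsilon$.*

The second statement is possible because the market computes flows from injections, while inertia absorbs the pulses before they move the phase angles. Proposition 1 leads to our main result (proof in Appendix C).

**Theorem 3.** *Let the bidders be aligned.*

*(a) Suppose $b_e\ne0$ for all $e$. For every $\delta>0$ there is a nonempty open set of matrices $T^\eta$, closed under scaling by factors in $(0,1]$, on which a periodic strategy earns at least $\Pi_{\rm rel}-\delta$. Consequently,*
$$\sup_{T^\eta}\Pi_{\rm dyn}(T^\eta)=\Pi_{\rm rel}.$$
*The hypothesis holds on every radial network, and on every network with generic susceptances.*

*(b) Suppose $\operatorname{range}(H^TE)=\operatorname{range}(H^T)$ and no limit in the definition of $\mathcal X$ is redundant. Then, for every $T$,*
$$\lim_{\epsilon\to0}\Pi_{\rm dyn}(\epsilon T)=\Pi_{\rm rel}.$$

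Under (a), $\Pi_{\rm rel}$ is the best profit bound that holds for all time constants, as the stability guarantees of [1] do. The range condition in (b) holds for a firm present at every bus. It also holds for a single generator facing one monitored line on which its shift factor is nonzero.

### C. Illustrative Example

Take two buses with $d=(2,2)$, $J_1=q_1^2/2$ and $J_2=q_2^2/18$, joined by a line with limits $\pm1$. The firm is at bus 1 and has zero cost.

Its residual demand at price $p$ is $3-p$ for $p\le\frac19$, then $4-10p$ up to $p=\frac13$, and then $1-p$. Hence $\Pi_{\rm st}=\frac25$.

The dispatch $(1,3)$ is feasible without the firm. By (8) below, $\Psi\le q_1(1-q_1)+\frac19q_2(3-q_2)\le\frac12$ on $\mathcal R$. The second row of the table attains this bound.

| Outcome | $u$ | $q$ | Nodal prices | Flow $1\to2$ | Profit |
|---|---|---|---|---|---|
| Static optimum | $2$ | $(\frac15,\frac95)$ | $(\frac15,\frac15)$ | $\frac15$ | $\frac25$ |
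| Relaxed optimum | $2$ | $(\frac12,\frac32)$ | $(\frac12,\frac16)$ | $\frac12$ | $\frac12$ |

By Theorem 3(b), a fast market lets the firm raise its profit by almost 25%, with essentially the same average output. In effect, it sells $\frac12$ unit at price $\frac12$ and $\frac32$ units at price $\frac16$. It price discriminates across an uncongested line.

## IV. Dynamic versus Static Market Power

### A. Radial Networks

On a radial network, each monitored line gives the firm at most one additional price at which to sell (proof in Appendix D).

**Theorem 4.** *For a single generator on a radial network with $m$ monitored lines,*
$$\Pi_{\rm dyn}(T^\eta)\le\Pi_{\rm rel}\le(m+1)\,\Pi_{\rm st}.$$
*Conversely, fix $m\ge1$, $\delta\in(0,1)$ and any $m\times m$ matrix of time constants $T$. There is an instance on a path with $m$ one-sided limits such that, with aligned bidders and all small $\epsilon$,*
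$$\Pi_{\rm dyn}(\epsilon T)\ge(m+1-\delta)\,\Pi_{\rm st}>0 .$$

In particular, the factor $m+1$ is sharp even when all lines share one time constant.

### B. Meshed Networks

Loop flows allow a much larger gain (proof in Appendix E).

**Theorem 5.** *For a single generator on any network with $m$ monitored lines, $\Pi_{\rm rel}\le2\cdot3^m\,\Pi_{\rm st}$. Conversely, for every integer $r\ge2$ there is a single-generator instance with $15r+7$ buses and $m=6r+2$ monitored lines such that, with aligned bidders,*
$$\sup_{T^\eta}\Pi_{\rm dyn}(T^\eta)\ge\frac{2^r}{24}\,\Pi_{\rm st}>0 .$$

These instances use widely separated scales and are not meant to be typical. They show that static market power does not bound dynamic market power within any factor polynomial in the size of the network.

### C. Market Modification

To isolate the cause of the gain, replace the projection in (2b) by the multiplicative law
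$$T^\eta_e\,\dot\eta_e=\eta_e\,(H_e^Tx-F_e),\qquad\eta_e(0)>0, \tag{6}$$
which is known from smooth saddle-point algorithms [19]. This law does not forget slack (proof in Appendix F).

**Proposition 2.** *Let $\eta$ follow (6), with any mix of bidders. If $u$ and the state are bounded and have long-run time averages, then the upper limit of the average profit is at most $\Pi_{\rm st}$.*

This rules out a gain along any periodic orbit. It is not a complete remedy, because (6) reacts slowly after a long slack period and the proposition does not cover strategies without averages.

## V. Conclusion

Projected market dynamics need not satisfy complementary slackness on average. With quadratic rival costs, aligned bidders and nonzero shift factors, dropping that one condition gives the exact worst-case profit of a patient firm over all congestion tunings. This profit is at least half of the VCG payoff and can far exceed the static monopoly profit.

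We have not determined $\Pi_{\rm dyn}$ for a given finite tuning, nor shown that the cap is approached under mechanism (R). The pulses also rely on the absence of capacity and ramp limits, as in [1]. Restricting the firm's output preserves Theorem 1 but may lower the attainable profit.

## Appendix

### A. Proofs of Theorems 1 and 2

**Lemma 1.** *Fix $v_j\in\mathbb R$. Let tildes denote deviations from $q_j=\hat q_j=v_j$ and $\pi_j=\alpha_j=J_j'(v_j)$. For each bidder type there are a positive definite quadratic form $Q_j$ and a linear form $\ell_j$ in the bidder's state deviation such that*
$$\dot Q_j\le\tilde\pi_j\tilde q_j,\qquad\dot\ell_j=\tilde\pi_j-c_j\tilde q_j. \tag{7}$$

*Proof.* Drop the index $j$. Direct differentiation gives the following table.

| Type | $2Q$ | $\tilde\pi\tilde q-\dot Q$ | $\ell$ |
|---|---|---|---|
| (Q) | $\tau^q\tilde q^2$ | $c\tilde q^2$ | $\tau^q\tilde q$ |
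| (P) | $\tau^q\tilde q^2+\tau^\alpha\tilde\alpha^2$ | $\tilde\alpha^2/c$ | $\tau^q\tilde q-c\tau^\alpha\tilde\alpha$ |
| (R) | $\tau^q(\hat q-v)^2+\tau^\alpha\tilde\alpha^2$ | $(\tilde\pi-\tilde\alpha)^2/\rho+\tilde\pi\tilde\alpha/c$ | $-c\tau^\alpha\tilde\alpha$ |

For (R), $\tilde\pi\tilde q-\dot Q\ge0$ because $4\tilde\pi\tilde\alpha\ge-(\tilde\pi-\tilde\alpha)^2$ and $\rho\le4c$. ∎

The forms $Q_j$ are the bidder terms of the Lyapunov function in [1].

**Step 1: Upper bound in Theorem 2.** Suppose $y-d\in\mathcal X$. On $\mathcal R$ we have $\nabla J(q)^T(y-d)=-\eta^TH^T(y-d)\ge-F^T\eta$. Hence
$$\Psi\le\nabla J(q)^T(y-q)-J_0(u)\le J(y)-J(q)-J_0(u). \tag{8}$$
Taking $y=q(0)$ and using $J(q)\ge\Phi(u)$ gives $\Pi_{\rm rel}\le\Pi_{\rm vcg}$.

**Step 2: A dual certificate.** Problem (4) has a finite concave objective, affine constraints and a finite value. It therefore has Lagrange multipliers [20, Theorem 28.2]. That is, there are $z$, $\lambda^\circ$ and $\eta^\circ\ge0$ with
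$$\Psi+z^T(\nabla J(q)-\lambda\mathbf 1+H\eta)+\lambda^\circ\mathbf 1^Tx+\eta^{\circ T}s\le\Pi_{\rm rel}$$
for all $q,u,\lambda$ and all $\eta\ge0$. Boundedness in $\lambda$ and $\eta$ forces $z\in\mathcal X$.

Put $y:=d+z$ and $\pi^\circ:=\lambda^\circ\mathbf 1-H\eta^\circ$. Setting $\eta=0$ gives
$$\nabla J(q)^T(y-q)+\pi^{\circ T}(q+Eu-d)+F^T\eta^\circ-J_0(u)\le\Pi_{\rm rel}\quad\text{for all }q,u. \tag{9}$$

**Step 3: Lower bound in Theorem 2.** Given $u$, apply (9) at the point $\big(\frac12(y+q(u)),\frac12u\big)$. Its net injection $x$ lies in $\mathcal X$, so $\pi^{\circ T}x+F^T\eta^\circ\ge0$. Since $J$ is quadratic, the first term of (9) equals $\frac12(J(y)-J(q(u)))$, which is at least $\frac12(\Phi(0)-\Phi(u))$. Finally, $J_0(u/2)\le J_0(u)/2$. Taking the supremum over $u$ proves Theorem 2.

**Step 4: Proof of Theorem 1.** Let $\tilde\theta^\circ:=C^TL^\dagger z$, so that $CB\tilde\theta^\circ=z$. With $\|a\|_A^2:=a^TAa$, define
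$$2W_0:=\tau^\lambda(\lambda-\lambda^\circ)^2+\|\eta-\eta^\circ\|^2_{T^\eta}+\|\omega\|_M^2+\|\tilde\theta-\tilde\theta^\circ\|_B^2 .$$
By (1) and (2),
$$\dot W_0\le-(\pi-\pi^\circ)^Tx-F^T(\eta-\eta^\circ)-\omega^Tz. \tag{10}$$
Since $z\in\mathcal X$, we have $-F^T\eta-\omega^Tz\le\pi^Tz$. Also $x-z=q+Eu-y$. Thus
$$\pi^TEu\le\pi^T(y-q)+\pi^{\circ T}x+F^T\eta^\circ-\dot W_0. \tag{11}$$

Let $v_j$ maximize the strictly concave quadratic $h_j(v):=J_j'(v)(y_j-v)+\pi_j^\circ v$. Then $\pi_j^\circ-J_j'(v_j)=-c_j(y_j-v_j)$. Lemma 1 at $v_j$ gives
$$\pi_j(y_j-q_j)+\pi_j^\circ q_j=h_j(v_j)+(y_j-v_j)(\tilde\pi_j-c_j\tilde q_j)-\tilde\pi_j\tilde q_j\le h_j(v_j)-\dot W_j,$$
where $W_j:=Q_j-(y_j-v_j)\ell_j$ is bounded below.

Insert this into (11) and use (9) at $(v,u)$. With $W:=W_0+\sum_jW_j$, we obtain
$$\pi^TEu-J_0(u)\le\Pi_{\rm rel}-\dot W .$$
Integration proves the theorem with $K_0=W|_{t=0}-\inf W$. ∎

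### B. Proof of Proposition 1

Let the point be $(q^*,u^*,\lambda^*,\eta^*)$, with injection $x^*$ and slack $s^*$, and let $I(w,s^*)=T\eta^*$. We use the reflection formula: the solution of $\dot Z=[a]^+_Z$ with $Z(0)=0$ is $Z(t)=\max_{0\le t'\le t}\int_{t'}^ta$.

**Step 1: The strategy.** Translate $w$ and choose $\Lambda$ so large that $w$ and all $Z_e$ vanish outside $(0,\Lambda)$ and
$$\frac1\Lambda\int_0^\Lambda\big(J_0(u^*+w)-J_0(u^*)\big)\le\frac\delta2. \tag{12}$$
Extend $w$ with period $\Lambda$. Set $\kappa:=\epsilon\Lambda$ and $u(t):=u^*+w(t/\kappa)$. Define
$$\zeta_e(\sigma,s):=\frac{\Lambda}{T_e}\max_{0\le a\le\Lambda}\int_{\sigma-a}^\sigma(b_e^Tw-s_e),$$
and let $\bar\zeta(s)$ be its mean over $\sigma$. Each $\zeta_e$ is periodic in $\sigma$, and is Lipschitz and nonincreasing in $s_e$.

Since $Z_e(\Lambda)=0$, extending the integral into the previous period cannot increase it when $s=s^*$. Thus $\zeta_e(\cdot,s^*)=\Lambda Z_e/T_e$ on $[0,\Lambda]$, and $\bar\zeta(s^*)=\eta^*$.

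**Step 2: The averaged system.** Let $\xi$ collect the deviations of $(q,\alpha,\lambda,\omega,\tilde\theta)$ from $(q^*,\nabla J(q^*),\lambda^*,0,C^TL^\dagger x^*)$, where $\alpha_j$ is present only for type (P). By (3), $\xi$ obeys a linear system with inputs $\eta-\eta^*$ and $u-u^*$. Its coefficients do not involve $T^\eta$.

Let $|\xi|^2$ be the sum of squares weighted by the corresponding time constants, $M$ and $B$. When $u=u^*$, (2) and the table in Lemma 1 give
$$\frac{d}{dt}\frac{|\xi|^2}2=-\mathcal D(\xi)-(\eta-\eta^*)^TH^T\xi_q, \tag{13}$$
$$\mathcal D(\xi):=\xi_\omega^TD\xi_\omega+\sum_{\rm (Q)}c_j\xi_{q_j}^2+\sum_{\rm (P)}\xi_{\alpha_j}^2/c_j .$$

Put $\hat s(\xi):=s^*-H^T\xi_q$. The *averaged system* is obtained by setting $u=u^*$ and $\eta=\bar\zeta(\hat s(\xi))$. The last term of (13) then equals $(\bar\zeta(\hat s)-\bar\zeta(s^*))^T(\hat s-s^*)\le0$, so $|\xi|$ is nonincreasing.

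Suppose $\mathcal D\equiv0$ along a solution. Then $\xi_\omega=0$, and $\xi_q=0$, using the $\alpha_j$ equation for type (P). Hence $\eta=\eta^*$, and the $q$ equations give $\xi_\lambda=0$. The swing equation gives $CB\xi_{\tilde\theta}=0$. As $\xi_{\tilde\theta}\in\operatorname{range}C^T$, it vanishes too. By LaSalle's principle [21], the origin is globally asymptotically stable.

Fix $r>0$ so small that $\hat s>0$ on $\{|\xi|\le2r\}$. By compactness there is $t_1$ such that every averaged solution starting in $\{|\xi|\le r\}$ stays there and satisfies $|\xi(t_1)|\le r/2$.

**Step 3: Tracking.** Start the true system at $\xi=0$, $\eta=0$. The reflection formula gives
$$\epsilon T_e'\eta_e(t)=\max_{0\le t'\le t}\int_{t'}^t\big(b_e^Tw(t''/\kappa)-\hat s_e(\xi(t''))\big)\,dt''.$$
As long as $|\xi|\le2r$, the integral over any full period is negative. We may therefore restrict the maximum to $t-t'\le\kappa\Lambda$.

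It follows that $\eta$, and hence $\dot\xi$, is bounded uniformly in $\epsilon$ and in $T'$ near $T$. Thus $\hat s$ varies by $O(\epsilon)$ over a period, and
$$\eta(t)=\zeta\big(t/\kappa,\hat s(\xi(t))\big)+O(\epsilon_0)\qquad\text{for }t\ge\kappa\Lambda. \tag{14}$$

So $\dot\xi=f(\xi,t/\kappa)+O(\epsilon_0)$, apart from a bounded error on an initial interval of length $O(\epsilon)$. Here $f$ is Lipschitz in $\xi$ and periodic in its second argument, and its mean $\bar f$ is the averaged vector field.

Suppose $|\xi(it_1)|\le r$, and let $\bar\xi$ be the averaged solution from that point. Splitting into periods shows that
$$\int_{it_1}^t\big(f(\bar\xi,\cdot/\kappa)-\bar f(\bar\xi)\big)=O(\epsilon)\qquad\text{for }t\in[it_1,(i+1)t_1].$$
Gronwall's inequality then gives $|\xi-\bar\xi|\le K_1\epsilon_0$ on this window, up to any exit from $\{|\xi|\le2r\}$, with $K_1$ independent of $i$.

Choose $\epsilon_0\le r$ with $K_1\epsilon_0\le r/2$. Then no exit occurs and $|\xi((i+1)t_1)|\le r$. By induction, $|\xi(t)|\le3r/2$ for all $t$.

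**Step 4: Profit.** By Step 3 and (14),
$$\pi(t)=\lambda^*\mathbf 1-H\zeta(t/\kappa,s^*)+O(r),$$
with a constant independent of $r$ and $\epsilon$. Almost everywhere, $\frac12(Z_e^2)'=Z_e(b_e^Tw-s_e^*)$. Hence $\int Z_eb_e^Tw=s_e^*I_e=s_e^*T_e\eta_e^*$.

Up to $O(r)$, the long-run average revenue is therefore
$$\lambda^*\mathbf 1^TEu^*-\sum_e\eta_e^*b_e^Tu^*-\sum_e\frac1{T_e}\int Z_eb_e^Tw=\nabla J(q^*)^TEu^*-\eta^{*T}s^*.$$
By (5) and (12), the average profit is at least $\Psi^*-\delta/2-O(r)$. The physical flows at $\xi=0$ have slack $s^*>0$. For small $r$, both claims thus hold with a margin from this initial state.

**Step 5: Other initial states.** Let $\Delta$ denote the difference of two solutions with the same $u(\cdot)$. Applying (1) twice gives $\Delta\eta^TT^\eta\Delta\dot\eta\le\Delta\eta^TH^T\Delta q$. By linearity, (13) holds for differences, so
$$\frac d{dt}\big(|\Delta\xi|^2+\|\Delta\eta\|^2_{T^\eta}\big)\le-2\mathcal D(\Delta\xi).$$
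Thus $\Delta\xi$, $\Delta\eta$ and $\Delta\dot\xi$ are bounded, and Barbalat's lemma [21] gives $\mathcal D(\Delta\xi)\to0$.

The derivatives $\Delta\dot\alpha_j$ and $\Delta\dot\omega$ are linear in $\Delta\xi$, hence Lipschitz in time. They tend to zero by the same lemma. It follows that $\Delta q\to0$, $\Delta\omega\to0$ and $\Delta\tilde\theta\to0$, which transfers claim 2.

Finally, $\Delta\pi_j=\tau_j^q\Delta\dot q_j+o(1)$. Since $u$ and $\dot u$ are bounded, integration by parts gives $\int_0^t\Delta\pi^TEu=o(t)$. This transfers claim 1. ∎

### C. Proof of Theorem 3

Theorem 1 gives the upper bounds. For the lower bounds, we first find a nearly optimal point with $s>0$ and $\eta>0$.

Economic dispatch with slightly tightened limits yields a point of $\mathcal R$ with $s>0$. The equalities in (3) determine $(q,\lambda)$ as an affine function of $(u,\eta)$, so we may increase $\eta$ slightly and keep $s>0$. Take a convex combination of this point with a nearly optimal one. This gives a point of $\mathcal R$ with $s^*>0$, $\eta^*>0$ and $\Psi^*\ge\Pi_{\rm rel}-\delta/2$. By Proposition 1, it remains to make this point sustainable.

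*(a)* Choose $v$ with $b_e^Tv\ne0$ for all $e$. Let $w=\varphi v$, where the scalar pulse $\varphi$ takes sufficiently large values of both signs. Then $I_e(w,s^*)>0$ for all $e$, and the point is sustainable for $T_e:=I_e(w,s^*)/\eta_e^*$.

On a tree, $|H_{ie}|=n'/n\ne0$, where $n'$ counts the buses that the line separates from bus $i$. On a general network, $H_{ie}$ is a rational function of the susceptances. It is not identically zero, as one sees by setting the susceptances outside a spanning tree through that line to zero. Hence it is generically nonzero.

*(b)* For fixed $s>0$, the vectors $I(w,s)$ form a convex cone. Indeed, replacing $w$ by $w(\cdot/a)$ multiplies $I$ by $a^2$, and placing two pulses far apart adds their areas.

Since limit $e$ is not redundant, some balanced $x^e$ violates it and no other limit. Choose $v$ with $H^TEv=H^T(x^e-x^*)$. Then $b_e^Tv>s_e^*$, and $b_{e'}^Tv\le s_{e'}^*$ for $e'\ne e$.

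Take a scalar pulse $\varphi$ with maximum $1$ and a sufficiently shallow negative part. Since $s^*>0$, only the entry $e$ of $I(\varphi v,s^*)$ is positive. The cone is therefore the whole nonnegative orthant, and the point is sustainable for every $T$. ∎

### D. Proof of Theorem 4

**Step 1: Static residual demand.** Root the tree at the firm's bus, numbered $1$. For a balanced injection, let $f_j\in[\underline F_j,\overline F_j]$ be the flow into bus $j$ from its parent. Absent limits are infinite, and $f_1:=u$. Let $N_j(p):=d_j-S_j(p)$.

At a point of $\mathcal R$, write $\pi=\nabla J(q)$. Then
$$f_j=N_j(\pi_j)+\sum_{l\text{ child of }j}f_l .$$
Moreover, the parent's price minus $\pi_j$ equals the multiplier of the lower limit on $f_j$ minus that of the upper limit.

Starting from the leaves, define $U_j:=N_j+\sum_{l\text{ child of }j}\phi_l$, where $\phi_l$ is $U_l$ clipped to $[\underline F_l,\overline F_l]$. Each $U_j$ is a decreasing continuous bijection of $\mathbb R$.

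Given a root price $p$, assign prices downward. A child inherits its parent's price if no clipping occurs at that price. Otherwise it takes the price at which $U_l$ equals the limit. This produces a KKT point with $u=U_1(p)$. Hence $P=U_1^{-1}$.

**Step 2: Level sets of the price.** Take a point of $\mathcal R$. Reversing the signs of all quantities and prices if necessary, assume $u\ge0$.

Prices agree across unmonitored lines. List the distinct prices not exceeding $\pi_1$ as $p_0=\pi_1>\dots>p_h$, so that $h\le m$. Let $A_i$ be the component of the root in $\{j:\pi_j\ge p_i\}$, and let $\partial A_i$ be the set of buses outside $A_i$ whose parent is in $A_i$. Put
$$\sigma_i:=\sum_{l\in\partial A_i}(f_l-\underline F_l)\ge0,\qquad\text{so that }\sigma_h=0 .$$
If $l\in\partial A_i$, the price falls along the line into $l$ from at least $p_i$ to at most $p_{i+1}$. The lower limit of that line is then finite, and its multiplier is at least the total fall. Hence
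$$\eta^Ts\ge\sum_{i<h}(p_i-p_{i+1})\sigma_i. \tag{15}$$

We claim that $u-\sigma_i\le U_1(p_i)$. Set $f'_l:=\underline F_l\le\phi_l(p_i)$ on $\partial A_i$. On $A_i$, set $f'_j:=N_j(\pi_j)+\sum_{l\text{ child of }j}f'_l$.

We argue by induction toward the root. Since $N_j(\pi_j)\le N_j(p_i)$ on $A_i$, we get $f_j'\le U_j(p_i)$. For $j\ne1$ we also have $f'_j\le f_j\le\overline F_j$, and so $f_j'\le\phi_j(p_i)$. At the root, $f'_1=u-\sigma_i$, which proves the claim.

**Step 3: Decomposition.** Let $g_i:=\max\{0,u-\sigma_0,\dots,u-\sigma_i\}$, $g_{-1}:=0$ and $z_i:=g_i-g_{i-1}\ge0$. Then $\sum_iz_i=u$ and $\sigma_i\ge u-g_i$. By (15) and summation by parts,
$$\pi_1u-\eta^Ts\le\sum_{i=0}^hp_iz_i .$$
If $z_i>0$, then $z_i\le u-\sigma_i\le U_1(p_i)$, so $p_i\le P(z_i)$. Convexity and $J_0(0)=0$ give $J_0(u)\ge\sum_iJ_0(z_i)$. By (5),
$$\Psi\le\sum_{i=0}^h\big(P(z_i)z_i-J_0(z_i)\big)\le(m+1)\Pi_{\rm st}.$$

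**Step 4: Sharpness.** Take the path $1,\dots,n$ with $n=m+1$ and limits $f_j\ge0$ for $j\ge2$. For large $R$, let $J_0=0$, $J_j=R^{-2j}q_j^2/2$ and $d_j=R^j$.

By induction, $U_1\le\sum_jN_j^+$. Prices $p\le0$ give nonpositive profit. For $p>0$,
$$pU_1(p)\le\sum_jR^jp\,(1-R^jp)^+\le\frac14+\frac1{R-1}.$$
Indeed, the term with the largest $R^jp<1$ is at most $\frac14$, and the others are bounded by a geometric series. So $0<\Pi_{\rm st}\le\frac14+\frac1{R-1}$.

The choice $q_j=R^j/2$, $u=\sum_jR^j/2$ and $\eta_j=(R-1)R^{-j}/2$ defines a point of $\mathcal R$. It has $\Psi=n/4$ and $s_j=\sum_{l\ge j}R^l/2$. We show that it is sustainable for $T$ when $R$ is large.

With $\nu:=R^n/2$, we have $I(\nu w,s)=\nu I(w,s/\nu)$, and $s/\nu\to\mathbf 1$ as $R\to\infty$. The shift factors $b_j=-(n+1-j)/n$ strictly decrease in magnitude. For $l=2,\dots,n$, fix a pulse $w^l$ with
$$1/|b_l|<-\min w^l<1/|b_{l+1}|,$$
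with no upper bound when $l=n$.

For large $R$, the matrix $G_{jl}:=I_j(w^l,s/\nu)$ is upper triangular. Its entries are bounded, and its diagonal is bounded away from zero. Since $\eta_{j+1}=\eta_j/R$, back substitution in $Ga=T\eta$ gives
$$a_j=\frac{T_j\eta_j}{G_{jj}}\big(1+O(1/R)\big)>0 .$$
By the cone property in Appendix C, the point is sustainable. Proposition 1 completes the proof. ∎

### E. Proof of Theorem 5

**Step 1: Upper bound.** At a KKT point, each monitored line is at its upper limit, at its lower limit, or has zero multipliers. For each of these at most $3^m$ patterns, the KKT points form a polyhedron. Since $q(u)$ is unique, $P$ is affine on the corresponding interval of $u$.

Take $u\ge0$; the other case is symmetric. Split $[0,u]$ into at most $3^m$ intervals $[a,b]$ on which $P$ is affine. With $v:=(b-a)/2$, monotonicity of $P$ and convexity of $J_0$ give
$$\int_a^bP-\big(J_0(b)-J_0(a)\big)\le2vP(v)-2J_0(v)\le2\Pi_{\rm st}.$$
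Summing gives $\Pi_{\rm vcg}\le2\cdot3^m\Pi_{\rm st}$, and Theorem 2 applies.

**Step 2: A small linear program with many scales.** A *circuit* has inputs $u,z\ge0$ and a sequence of gates. Each gate is the minimum of two nonnegative linear combinations of the inputs and earlier gates. The output $\Gamma(u,z)$ is a nonnegative combination of the gates. It is continuous, nondecreasing and positively homogeneous.

We claim that for $K=2^r$ there are a circuit with $3r+1$ gates and points $0=u_0<u_1<\dots<u_K$ such that
$$u_{i+1}\ge2u_i,\qquad\Gamma(0,z)=0,\qquad|\Gamma(u_i,1)-i|<\tfrac12. \tag{16}$$
For $r=0$, take $\Gamma=\min\{u,z\}$ and $u_1=1$.

Given $\Gamma$ and a small $a>0$, add three gates by setting
$$Y:=\Gamma\big(a\min\{u,u_Kz\}+a^3u,\ \min\{z,az+a^2u\}\big),\qquad\Gamma':=\min\{Y/a,Kz\}+Y .$$
Let $z=1$ and $a\to0$.

- At $u=u_i$, homogeneity gives $Y/a\to\Gamma(u_i,1)$, so $\Gamma'\to\min\{\Gamma(u_i,1),K\}$.
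- At $u=u_i/a^3$ with $i\ge1$, we have $Y\to\Gamma(u_i,1)>0$, so $\Gamma'\to K+\Gamma(u_i,1)$.

For small $a$, these points satisfy (16) with $2K$ in place of $K$. This proves the claim.

By monotonicity, $\Gamma(u,1)$ is the value of a linear program. It maximizes the output $\beta^Tg$ over gate values $g$, subject to each gate being at most each of its two arguments. This program has $m=6r+2$ constraints and is strictly feasible.

**Step 3: Realization by a network.** Take $n_0=3r+3$ *core* buses: one whose injection is $u$, one with injection $g_l$ for each gate, and a balancing bus. Let $d=0$. For balanced core injections $x$, constraint $e$ can be written as $a_e^Tx\le\varphi_e$ with $\mathbf 1^Ta_e=0$ and $a_e\ne0$.

For each $e$, add two buses $e^+$ and $e^-$, joined by a monitored line of susceptance $\gamma$. Join $e^\pm$ to core bus $j$ with susceptance $\gamma a_{ej}^\pm$ whenever this is positive.

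Suppose the added buses inject nothing, and let $\theta$ be the vector of core angles. Subtracting the balance equations at $e^+$ and $e^-$ shows that the monitored flow is
$$\frac{\gamma\,a_e^T\theta}{2+\|a_e\|_1/2}.$$

Eliminating the added buses contributes a Laplacian of size $O(\gamma)$ to the core. For small $\gamma$, we can therefore join all pairs of core buses with positive susceptances so that the total reduced Laplacian is $n_0I-\mathbf 1\mathbf 1^T$. Then $a_e^T\theta=a_e^Tx/n_0$, and a suitable upper limit on the monitored line reproduces constraint $e$ exactly. The network has $n_0+2m=15r+7$ buses.

For a small $\mu>0$, assign rival costs as follows:

- $\mu q^2/2-\beta_lq$ at gate bus $l$;
- $\mu q^2/2$ at the balancing bus;
- $q^2/(2\mu)$ at the firm's bus and at the added buses.

Then $\Phi(u_i)\to-\Gamma(u_i,1)$ as $\mu\to0$. The upper estimate follows by dispatching an optimal $g$. For the lower estimate, note that outputs $q'$ of the last group shift the constraints linearly. By linear programming duality, they raise $\beta^Tg$ by at most $K_2\|q'\|$ for a constant $K_2$. They cost $\|q'\|^2/(2\mu)$, so $\Phi(u_i)\ge-\Gamma(u_i,1)-\mu K_2^2/2$.

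Thus, for small $\mu$, the concave function $V(u):=\Phi(0)-\Phi(u)$ satisfies $|V(u_i)-i|<\frac12$ for all $i$. By strict feasibility and coercivity, $\Phi(u_i)$ is continuous in the susceptances. We may therefore perturb them so that every $b_e\ne0$ while these inequalities persist.

**Step 4: The two profits.** Since $V(u_K)>V(u_{K-1})$, we have $P=V'>0$ on $(-\infty,u_{K-1}]$. Let $J_0(u):=P(0)(u-u_{K-1})^+$. Then
$$\Pi_{\rm vcg}\ge V(u_{K-1})>K-\tfrac32\ge K/2 .$$

The static profit is nonpositive for $u\le0$. For $u\ge u_{K-1}$, it is at most its value at $u_{K-1}$. On $[0,u_1]$, it is at most $V(u_1)<\frac32$. On $[u_i,u_{i+1}]$ with $1\le i\le K-2$, we have $u\le2(u-u_{i-1})$, so concavity gives
$$uP(u)\le2\big(V(u_{i+1})-V(u_{i-1})\big)<6 .$$
Hence $0<\Pi_{\rm st}\le6$. Theorems 2 and 3(a) now give $\sup_{T^\eta}\Pi_{\rm dyn}\ge K/4\ge2^r\,\Pi_{\rm st}/24$. ∎

### F. Proof of Proposition 2

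Let bars denote time averages. Derivatives of bounded states average to zero. So (2a) and the $\lambda$ equation give $\mathbf 1^T\bar x=0$ and $\bar\omega=0$. The second relation in (7) then gives $\nabla J(\bar q)=\bar\pi=\bar\lambda\mathbf 1-H\bar\eta$.

By (6), $T_e^\eta\,t^{-1}\ln\eta_e(t)\to-\bar s_e$. Boundedness forces $\bar s_e\ge0$, and $\bar s_e>0$ forces $\bar\eta_e=0$. The averages thus form a KKT point, at which $\Psi\le\Pi_{\rm st}$.

In $W_0$, take $\lambda^\circ=0$ and $z=0$, and replace the $\eta$ term by $\sum_eT_e^\eta\eta_e$. As in (10), $\dot W_0\le-\pi^Tx-F^T\eta$. Lemma 1 at $v=\bar q$ gives $(\pi-\bar\pi)^T(q-\bar q)\ge\sum_j\dot Q_j$.

Since $\pi^TEu=\pi^Tx+\pi^T(d-q)$, the upper limit of the average revenue is at most $\bar\pi^T(d-\bar q)-F^T\bar\eta$. Jensen's inequality for $J_0$ then bounds the profit by the value of $\Psi$ at the averages. ∎
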